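\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}_l}
\newcommand{\e}{\mathbf{e}}
\newcommand{\err}{\operatorname{err}}

\title{Nearly Optimal Randomized Acceleration of Nonnegativity Preserving
Tensor Splitting Methods for Multilinear Bellman Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

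\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how far a tensor splitting method for the Bellman equation $\min_a(\A_a x^{l-1}-b_a)=0$ can be accelerated. The right-hand sides are positive, the $\A_a$ are strong $\mathcal M$-tensors that are diagonally dominant with relative margin $1/H$, and the cost is the number of exact evaluations of $x\mapsto(\A_ax^{l-1})_a$. In the worst case every deterministic method needs $\Omega(H)$ evaluations, as the plain splitting iteration does. We propose a randomized method that uses positive vectors only and, with high probability, solves the equation with $l\sqrt H$ evaluations up to logarithmic factors. It requires no symmetry and no spectral condition. We then prove that, already for two controls, no randomized method can improve on $\sqrt H$ by more than a power of $\log H$. For $l=2$ the bounds concern discounted Markov decision processes with effective horizon $H$.
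\end{abstract}

\section{Introduction}

Let $\A_1,\dots,\A_m$ be real tensors of order $l\ge2$ and dimension $n$, and let $b_1,\dots,b_m$ be positive vectors. For $\A=(a_{i_1\cdots i_l})$ put
\[
(\A x^{l-1})_i=\sum_{i_2,\dots,i_l=1}^n a_{ii_2\cdots i_l}x_{i_2}\cdots x_{i_l}.
\]
We look for the positive solution of the multilinear Bellman equation
\begin{equation}\label{bell}
\min_{1\le a\le m}\big(\A_ax^{l-1}-b_a\big)=0,
\end{equation}
where the minimum over the controls $a$ is taken in each component \cite{AB}. For $m=1$ this is the multilinear system of Ding and Wei \cite{DW}. For $l=2$ it includes the optimality equation of a discounted Markov decision process. Throughout the paper we assume that
\begin{equation}\label{ass}
\A_a=\I-\F_a,\quad \F_a\ge0,\quad \F_a\e^{l-1}\le q\e,\quad q=1-\frac1H,\quad \e\le b_a\le B\e ,
\end{equation}
where $\I$ is the unit tensor, $\e=(1,\dots,1)^T$ and $H\ge2$. The tensor splitting method \cite{LLV} associated with \eqref{ass} is
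\begin{equation}\label{tsm}
x_{k+1}=\Big(\max_a\{\F_ax_k^{l-1}+b_a\}\Big)^{[\frac1{l-1}]},
\end{equation}
with the power taken entrywise. It keeps the iterates positive and needs no Jacobian, but its number of steps grows linearly with $H$.

For $m=1$, Niu et al.\ \cite{Niu} combined tensor splittings with Anderson acceleration. Liu, Hu and Liu \cite{LHL}, who list the Bellman equation among the applications, added a relaxation and a restart that preserve nonnegativity. Their analysis is local and gives no better rate than that of the splitting, and they leave the best choice of the relaxation parameters open. Behind this lies a more basic question. How many evaluations of the splitting map can any acceleration scheme save?

The known improvements of the rate need additional structure. Examples are a symmetric Jacobian \cite{GLZ}, a reversible chain \cite{GG}, and a spectrum in a prescribed region \cite{AGQS}. Anderson acceleration can diverge for general contractions \cite{QLD}. For $l=2$, methods that stay in the span of the earlier residuals need $\Omega(H)$ steps \cite{GG,LR}. Randomization does not help for general linear systems \cite{DEM}, although matrix--vector products reveal much about symmetric $\mathcal M$-matrices \cite{JSS}. The work closest to ours is that of Jin, Karmarkar, Sidford and Wang \cite{JKSW2}. They reduce the number of matrix--vector products for Markov decision processes with the help of a second oracle, which samples transitions.

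In this paper we answer the question for \eqref{bell}--\eqref{ass} with $m\ge2$, up to logarithmic factors. Only evaluations of $x\mapsto(\A_ax^{l-1})_a$ are available, and the arithmetic is exact.
\begin{itemize}
\item For all $l\ge2$ and $m\ge1$, a randomized method attains componentwise relative accuracy $\varepsilon$ with probability $1-\delta$ after $O\big(l\sqrt H\log^9(nmHB/\varepsilon\delta)\big)$ evaluations, all at positive vectors (Theorem \ref{upper}).
\item For $m\ge2$ and large $H$, every randomized method needs $\Omega(\sqrt H/\log^{14}H)$ evaluations for constant accuracy on some equation of dimension at most $H^{36}$ (Theorem \ref{lower}).
\item Every deterministic method needs $\Omega(H)$ evaluations in the worst case (Proposition \ref{det}). In particular, no deterministic rule for the depth and the relaxation parameters of \cite{LHL} improves the worst-case order.
\end{itemize}
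Neither lower bound assumes a span condition.

Several ingredients come from earlier work. Samples are extracted from evaluations by a variant of precision sampling and perfect $\ell_1$ sampling \cite{AKO,JW}. Sampling only the correction to a reference vector is the variance reduction of \cite{SWWY}, and variance-sensitive bounds for Bellman equations are used in \cite{AMK}. The reuse of samples over accurately solved subproblems is taken from \cite{JKSW2}, and we implement it by the random rounding of \cite{SZ}. Newton's method in the variable $x^{[l-1]}$ is studied in \cite{LXG}.

The main new step in the upper bound is Lemma \ref{correct}. It corrects a supersolution of a subproblem of horizon $h$ from about $h$ samples per row, whatever the dependence between the rows. The solver of \cite{JKSW1} uses about $h^2$ samples per row, a count that would lead to $H^{2/3}$ here. The gradual restoration of feasibility in that lemma is modelled on a device for shortest paths \cite{RHMGZ}. The lower bound rests on a new construction, in which many rows share their columns but would need different test vectors.

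Section 2 fixes the model and collects some tools. The algorithms are stated in Section 3 and analysed in Section 4. Section 5 contains the examples that give the lower bounds, and Section 6 concludes.

\section{Preliminaries}

Write $\langle n\rangle=\{1,\dots,n\}$. Inequalities, maxima, logarithms and quotients of vectors are entrywise, $\circ$ is the entrywise product, and $\|\cdot\|$ is the maximum norm. For a matrix $P$, the tensor $P\I$ satisfies $(P\I)x^{l-1}=Px^{[l-1]}$.

\begin{remark}
Suppose that $\A_a=D_a\I-\F_a$, with known positive diagonal matrices $D_a$ and $\F_a\ge0$, and that some $z>0$ with $\A_az^{l-1}>0$ for all $a$ is known. Positive scalings of the rows and the variables then produce \eqref{ass}. For $m=1$, the initial vector required in the analysis of \cite{LHL} is such a $z$.
\end{remark}

In the variable $y=x^{[l-1]}>0$, define
\[
T_a(y)=\F_a\big(y^{[\frac1{l-1}]}\big)^{l-1},\qquad G(y)=\max_a\{T_a(y)+b_a\}.
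\]
Equation \eqref{bell} becomes $y=G(y)$. Each component of $T_a$ is a nonnegative combination of geometric means. Thus $T_a$ is monotone, concave and homogeneous of degree one, and
\begin{equation}\label{euler}
T_a'(y)\ge0,\qquad T_a'(y)y=T_a(y),\qquad T_a(z)\le T_a'(y)z\quad(y,z>0).
\end{equation}

A vector $v$ is a \emph{supersolution} of a map $\Phi$ if $\Phi(v)\le v$, and a \emph{subsolution} if $\Phi(v)\ge v$. If $\Phi$ is a monotone contraction, iteration shows that its fixed point lies above all subsolutions and below all supersolutions. We refer to this fact as \emph{comparison}.

\begin{lemma}\label{basic}
The map $G$ has a unique positive fixed point $y^*$. It satisfies $\e\le y^*\le HB\e$, and it lies below every positive supersolution.
\end{lemma}
\begin{proof}
The continuous map $G$ sends $[\e,HB\e]$ into itself, so it has a fixed point $y^*$ there. For $0<t<1$, homogeneity gives
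\begin{equation}\label{plain}
G(ty^*)\ge ty^*+(1-t)\e .
\end{equation}
Let $y>0$ be a supersolution and $t=\min_iy_i/y_i^*$. If $t<1$, then $y\ge G(ty^*)>ty^*$, which is impossible. Hence $y\ge y^*$. The argument applies to any positive fixed point in place of $y^*$, which gives uniqueness.
\end{proof}

We write $x^*=(y^*)^{[\frac1{l-1}]}$ and measure the error of $x>0$ by
\[
\err(x)=(l-1)\,\|\ln(x/x^*)\|.
\]
By \eqref{plain}, the iteration \eqref{tsm} started at $\e$ reaches error $\varepsilon\le1/2$ in $O(HB\log(1/\varepsilon))$ steps.

\begin{definition}
An \emph{evaluation} at $x$ returns $\A_ax^{l-1}$ for all $a\in\langle m\rangle$; these are the vectors formed in one step of \eqref{tsm}. A \emph{method} knows $l,n,m,H$ and the $b_a$, chooses evaluation points adaptively, and returns a positive vector. Its choices may be arbitrary measurable functions of the earlier answers and, for a randomized method, of its random numbers.
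\end{definition}

We use the following known results.

\begin{lemma}[Bernstein's inequality]\label{bern}
Consider $k$ independent copies of a random variable with values in $[0,1]$ and variance at most $V$. With probability at least $1-2e^{-\lambda}$, their average differs from its mean by at most $\sqrt{2V\lambda/k}+\lambda/k$.
\end{lemma}

\begin{lemma}[Mecke's formula \cite{LP}]\label{mecke}
If $\Pi$ is a Poisson process with finite nonatomic intensity $\nu$ and $f\ge0$ is measurable, then
$\E\sum_{\pi\in\Pi}f(\pi,\Pi)=\int\E f(\pi,\Pi\cup\{\pi\})\,\nu(d\pi)$.
\end{lemma}

\begin{lemma}[\cite{Warren,Alon}]\label{warren}
A list of $M$ real polynomials of degree at most $d$ in $N\le M$ variables takes at most $(8edM/N)^N$ sign patterns in $\{-,0,+\}^M$.
\end{lemma}

\section{Tensor splitting methods with randomized acceleration}

The outer iteration linearizes each $T_a$ and keeps the maximum. It leads to equations of order two,
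\begin{equation}\label{lin}
v=\Gamma(v):=\max_a\{r_a+P_av\},\qquad P_a\ge0,\quad P_a\e\le(1-1/H)\e,\quad r_a\ge0,
\end{equation}
whose solution satisfies $v^*\le\e$. We treat these first. A \emph{product} is one application of $v\mapsto(P_av)_a$.

Complete row $i$ of $P_a$ to a probability vector $p^{ia}$ on $\{0,1,\dots,n\}$ by placing the missing mass at $0$. After one product with $\e$, each further product gives $p^{ia}\cdot w$ for a chosen $w\in\R^{n+1}$ and all $(i,a)$ at once. The first algorithm turns products into samples from all rows.

\begin{algo}[A batch of samples]\label{a1}
Given integers $k\ge\lambda\ge\ln(4n+4)$, let $D$ be the least integer with $2^D\ge40(n+1)k\lambda e^\lambda$. Perform $320k\lambda$ independent trials of the following form.
\begin{enumerate}
\item Draw a Poisson process $\Pi$ of points $(j,t,\sigma)\in\{0,\dots,n\}\times(0,1]\times\{\pm1\}^D$. Its intensity is the product of counting measure, Lebesgue measure and the uniform probability.
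\item With $D$ products compute, for every row $p=p^{ia}$, the vector $Y=\sum_{(j,t,\sigma)\in\Pi}(p_j/t)\sigma\in\R^D$.
\item The row accepts $(j,t,\sigma)\in\Pi$ if $\sigma_cY_c\ge1$ for all $c\in\langle D\rangle$. If it accepts exactly one point, it records the index $j$ of that point.
\end{enumerate}
For each row return the first $k$ recorded indices, padded with zeros if necessary.
\end{algo}

Let $h\ge2$, $\theta=1-1/h$, and let numbers $c_{ia}\ge0$ be given. Extend $u\in[0,1]^n$ by $u_0=0$. For $1\le\mu\le2$ define
\begin{equation}\label{Fmu}
M_\mu^{ia}(u)=-\mu\ln\sum_{j=0}^np_j^{ia}e^{-u_j/\mu},\qquad
F_\mu(u)_i=\min_a\{c_{ia}+\theta M^{ia}_\mu(u)\}+\frac{\mu-1}{8h}.
\end{equation}
Replacing each $p^{ia}$ by its empirical distribution in a batch gives $\widehat M^{ia}_\mu$ and $\widehat F_\mu$, which can be computed without further products. Put
\[
S=\lceil\log_2(16h)\rceil,\qquad \eta=\frac1{4S},\qquad \mu_s=1+4s\eta,\qquad k=\frac{3000h\lambda}{\eta^2}.
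\]

\begin{algo}[Correction]\label{a2}
Given the $c_{ia}$ and $S$ independent batches with parameters $k,\lambda$, set $d_0=\e$.
\begin{enumerate}
\item For $s=0,\dots,S-1$, use batch number $s+1$ to form the map $u\mapsto\min\{d_s,\widehat F_{\mu_s+3\eta}(u)\}$. Apply it $\lceil h\ln(32h)\rceil$ times, starting from $d_s$, and call the result $d_{s+1}$.
\item Return $u=d_S-\frac14\e$.
\end{enumerate}
\end{algo}

The next algorithm solves the relaxed equation
\[
v=\Gamma_w(v):=\theta\Gamma(v)+(1-\theta)w
\]
and then restarts with a rounded copy of the solution as the new $w$.

\begin{algo}[Restarted relaxed splitting for \eqref{lin}]\label{a3}
Given $\varepsilon,\delta\in(0,\frac12]$, set
\begin{gather*}
h=\lceil\sqrt H\rceil+1,\qquad \Delta=\frac{\varepsilon}{12H^2},\qquad N=\Big\lceil2\sqrt H\ln\frac{6H}\varepsilon\Big\rceil,\qquad \tau=\frac{\Delta\delta}{4nN},\\
Q=\lceil\log_{4/3}(2H/\tau)\rceil,\qquad \lambda=\lceil\ln(12nmNQS/\delta)\rceil .
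\end{gather*}
\begin{enumerate}
\item Draw $Q$ groups of $S$ batches, all independent. This is done only once. Set $w_0=0$.
\item For $t=0,\dots,N-1$, set $v=2H\e$ and carry out (a) and (b).
\begin{enumerate}
\item For $j=0,\dots,Q-1$, put $\beta=2H(3/4)^j$ and compute with one product
\[
c_{ia}=\beta^{-1}\big(v-\theta(r_a+P_av)-(1-\theta)w_t\big)_i .
\]
Obtain $u$ from Algorithm \ref{a2} with group number $j+1$, and replace $v$ by $v-\beta u$.
\item Draw $\zeta_t$ uniformly from $[0,1]$. Round each entry of $v$ up to the grid $\Delta(\mathbb Z+\zeta_t)$, and call the result $w_{t+1}$.
\end{enumerate}
\item Return $w_N+\frac23\varepsilon\e$.
\end{enumerate}
\end{algo}

\begin{algo}[Randomized tensor splitting method for \eqref{bell}]\label{a4}
Given $\varepsilon,\delta\in(0,\frac12]$, set $\Lambda=\ln(HB)$, $J=\lceil2\Lambda\rceil+\lceil\log_2(1/\varepsilon)\rceil$ and $y=HB\e$. Repeat the following steps $J$ times, and then return $x=y^{[\frac1{l-1}]}$.
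\begin{enumerate}
\item Put $W=\operatorname{diag}\big(y_i(\Lambda+2-\ln y_i)\big)$, $P_a=W^{-1}T_a'(y)W$ and $r_a=W^{-1}b_a$.
\item Obtain $v$ from Algorithm \ref{a3}, with $H,\varepsilon,\delta$ replaced by $H(\Lambda+2)$, $\varepsilon/(8HB(\Lambda+2))$ and $\delta/J$.
\item Replace $y$ by $\max\{\e,\min\{y,Wv\}\}$.
\end{enumerate}
\end{algo}

\begin{remark}\label{jac}
No Jacobian is formed. Let $x=y^{[\frac1{l-1}]}$ and $\dot x=x\circ z/((l-1)y)$. Then $T_a'(y)z$ is the derivative at $t=0$ of $\F_a(x+t\dot x)^{l-1}$, a polynomial in $t$ of degree at most $l-1$. Interpolation at $l$ small values of $t$ therefore gives one product from $l$ evaluations at positive vectors.
\end{remark}

\section{Convergence analysis}

We begin with the samples. Different rows use the same Poisson processes, so their samples are dependent; two equal rows even receive equal samples. Only the law of each single row is controlled.

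\begin{lemma}\label{batch}
Algorithm \ref{a1} uses $O(k\lambda(\lambda+\log k))$ products. For each row $p$, the law of the returned list is within total variation distance $e^{-\lambda}$ of that of $k$ independent samples from $p$.
\end{lemma}
\begin{proof}
The count is clear. Fix a row and a trial, and call $p_j/t$ the \emph{value} of the point $(j,t,\sigma)$. Add to $\Pi$ a point of value $z$ with an independent uniform sign vector, and let $\omega(z)$ be the probability that it is the only accepted point. This probability does not depend on the index of the added point. By Lemma \ref{mecke}, the trial records $j$ with probability $\int_0^1\omega(p_j/t)\,dt$.

If $z<1$, the added point can be accepted only when its signs agree with those of the original vector $Y$. Hence $\omega(z)\le2^{-D}$. Splitting the integral at $t=p_j$, we obtain
\begin{equation}\label{rec}
\Pr(j\text{ is recorded})=\bar\omega p_j+\epsilon_j,\qquad \bar\omega=\int_0^1\omega(1/s)\,ds,\qquad 0\le\epsilon_j\le2^{-D}.
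\end{equation}

Next we bound $\bar\omega$ from below. The expected number of points of $\Pi$ with value above $4$ is $1/4$. The expected sum of the other values is $\sum_jp_j\ln(4/p_j)\le\ln(4n+4)\le\lambda$. So, with probability at least $1/2$, all values sum to at most $4\lambda$. In that case an added point of value $z\ge5\lambda$ is accepted. Another point can then be accepted only if it has the same sign vector, and such a point exists with probability at most $(n+1)2^{-D}\le1/4$. Therefore $\omega(z)\ge1/4$ for $z\ge5\lambda$, and $\bar\omega\ge1/(20\lambda)$.

By \eqref{rec}, the law of a recorded index is within $20\lambda(n+1)2^{-D}\le e^{-\lambda}/(2k)$ of $p$. The trials are independent, and the expected number of records is at least $16k$. By Chernoff's bound, fewer than $k$ records occur with probability at most $e^{-2k}\le e^{-\lambda}/2$. Adding the errors completes the proof.
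\end{proof}

The maps $F_\mu$ and $\widehat F_\mu$ are nonnegative and monotone on $[0,1]^n$, and they are contractions with constant $\theta$. Moreover, $M_\mu^{ia}(u)$ is the perspective of a concave function, so $F_\mu(u)$ is jointly concave in $(u,\mu)$. The next lemma shows that a small change of $\mu$ absorbs the sampling error.

\begin{lemma}\label{sandwich}
Fix $u\in[0,1]^n$. Then $F_\mu(u)$ is nondecreasing in $\mu$. For $1+\eta\le\mu\le2-\eta$, a batch satisfies
\[
F_{\mu-\eta}(u)\le\widehat F_\mu(u)\le F_{\mu+\eta}(u)
\]
with probability at least $1-3nme^{-\lambda}$.
\end{lemma}
\begin{proof}
Fix a row $p$. Let $V$ be the variance of $u_j$ under $p$, and put $K(t)=\ln\sum_jp_je^{-tu_j}$. For $0\le t\le1$, $K''(t)$ is the variance of $u_j$ under a distribution whose density with respect to $p$ is at least $1/e$. Thus $K''(t)\ge V/e$, and
\[
\frac{\partial}{\partial\mu}M_\mu(u)=\int_0^{1/\mu}tK''(t)\,dt\ge\frac V{8e}\qquad(1\le\mu\le2).
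\]
The variable $e^{-u_j/\mu}$ lies in $[1/e,1]$ and has variance at most $V$. By Lemmas \ref{bern} and \ref{batch}, with probability at least $1-3e^{-\lambda}$,
\[
|\widehat M_\mu(u)-M_\mu(u)|\le2e\Big(\sqrt{\frac{2V\lambda}k}+\frac\lambda k\Big)
\le\frac{\eta V}{8e}+\Big(\frac{16e^3}\eta+2e\Big)\frac\lambda k
\le\frac{\eta V}{8e}+\frac\eta{8h}.
\]
The first term on the right is covered by the change in $M_\mu$ when $\mu$ moves by $\eta$. The second is covered by the change in the last term of \eqref{Fmu}. A union bound over the rows finishes the proof.
\end{proof}

Lemma \ref{sandwich} cannot be applied to a vector computed from the same batch. We will apply it only to solutions of exact obstacle problems, and use concavity in $\mu$ to force the computed vectors towards them.

\begin{lemma}\label{correct}
Let $c_{ia}\ge0$ be fixed, and let $u^*\in[0,1]^n$ satisfy $u_i^*\le c_{ia}+\theta(P_au^*)_i$ for all $i,a$. With probability at least $1-6nmSe^{-\lambda}$, the output of Algorithm \ref{a2} satisfies
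\begin{equation}\label{goal}
u\ge\tfrac12u^*-\tfrac14\e,\qquad u_i\le c_{ia}+\theta(P_au)_i\quad\text{for all }i,a.
\end{equation}
\end{lemma}
\begin{proof}
For $d\in[0,1]^n$, let $Z_\mu(d)$ be the fixed point of $u\mapsto\min\{d,F_\mu(u)\}$ in $[0,1]^n$, and define $\widehat Z_\mu(d)$ in the same way from $\widehat F_\mu$. By comparison, $Z_\mu(d)$ is the largest $u\in[0,d]$ with $u\le F_\mu(u)$. Since $F_\mu(u)$ is jointly concave and nondecreasing in $\mu$, each entry of $Z_\mu(d)$ is concave and nondecreasing in $\mu$.

Put $z_s=Z_{\mu_s}(d_s)$. Condition on the first $s$ batches. The vectors
\[
z^-=Z_{\mu_s+2\eta}(d_s),\qquad z^+=Z_{\mu_s+4\eta}(d_s)
\]
are then fixed. Apply Lemma \ref{sandwich} to both, with $\mu=\mu_s+3\eta$. Except with probability $6nme^{-\lambda}$, the vector $z^-$ is a subsolution and $z^+$ is a supersolution of $u\mapsto\min\{d_s,\widehat F_\mu(u)\}$. Hence $z^-\le\widehat Z_\mu(d_s)\le z^+$. The iteration in Step 1 decreases towards $\widehat Z_\mu(d_s)$ and stops within $1/(32h)$ of it, so
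\[
z^-\le d_{s+1}\le z^++\frac1{32h}\e .
\]
Since $z^-\le d_{s+1}$ and $z^-\le F_{\mu_{s+1}}(z^-)$, we have $z_{s+1}\ge z^-\ge z_s$. Concavity in $\mu$ gives
\[
z^+-z^-\le\tfrac12(z^+-z_s)\le\tfrac12(d_s-z_s).
\]
Consequently
\[
\|d_{s+1}-z_{s+1}\|\le\tfrac12\|d_s-z_s\|+\frac1{32h}.
\]
If no round fails, then $d_S\ge z_S\ge z_0$ and $\|d_S-z_S\|\le2^{-S}+1/(16h)\le1/(8h)$.

Jensen's inequality gives $M_2^{ia}(z_S)\le(P_az_S)_i\le(P_ad_S)_i$. Since $z_S\le F_2(z_S)$, it follows that
\[
(d_S)_i\le c_{ia}+\theta(P_ad_S)_i+\frac1{4h}.
\]
As $\theta P_a\e\le(1-1/h)\e$, subtracting $\frac14\e$ yields the second inequality in \eqref{goal}.

For the first one it suffices to prove $z_0\ge u^*/2$. Let $\psi(t)=-\ln(1-t/2)$ on $[0,1]$. This function is increasing, convex and $1$-Lipschitz, with $\psi(0)=0$ and $t/2\le\psi(t)\le1$. Because $e^{-\psi}$ is affine, $M_1^{ia}(\psi(u^*))=\psi((P_au^*)_i)$. Therefore
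\[
\psi(u_i^*)\le c_{ia}+\psi\big(\theta(P_au^*)_i\big)\le c_{ia}+\theta M_1^{ia}(\psi(u^*)).
\]
Thus $\psi(u^*)\le F_1(\psi(u^*))$, and $z_0=Z_1(\e)\ge\psi(u^*)\ge u^*/2$.
\end{proof}

\begin{proposition}\label{ordertwo}
Suppose that the solution of \eqref{lin} satisfies $v^*\le\e$. Algorithm \ref{a3} uses $O\big(\sqrt H\log^7(nmH/\varepsilon\delta)\big)$ products. With probability at least $1-\delta$, its output $v$ satisfies $\Gamma(v)\le v\le v^*+\varepsilon\e$.
\end{proposition}
\begin{proof}
Let $R(w)$ be the fixed point of $\Gamma_w$. We first consider Step 2(a) for a fixed $w\in[0,2]^n$. Here $R(w)\ge0$. Also $2H\e$ is a supersolution of $\Gamma_w$, because $r_a\le v^*\le\e$.

Suppose that $v$ is a supersolution of $\Gamma_w$ with $v-R(w)\le\beta\e$. Then $c_{ia}\ge0$, and $u^*=(v-R(w))/\beta\in[0,1]^n$ satisfies $u_i^*=\min_a\{c_{ia}+\theta(P_au^*)_i\}$. By \eqref{goal}, $v-\beta u$ is again a supersolution, and it exceeds $R(w)$ by at most $\frac34\beta\e$. Each value of $j$ uses a new group of batches. Hence, for fixed $w$, Step 2(a) ends within $\tau$ of $R(w)$ except with probability
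\begin{equation}\label{fail}
6nmQSe^{-\lambda}\le\frac\delta{2N}.
\end{equation}

Define an ideal sequence by $\bar w_0=0$ and by rounding $R(\bar w_t)$ up to $\Delta(\mathbb Z+\zeta_t)$ to get $\bar w_{t+1}$. The fixed point equations give
\[
\|R(w)-v^*\|\le\varrho\|w-v^*\|,\qquad \varrho=\frac{1-\theta}{1-\theta q}=\frac H{H+h-1}\le1-\frac1{2\sqrt H}.
\]
Since $\Delta\le1-\varrho$, induction shows $\|\bar w_t-v^*\|\le1$ and $\bar w_t\in[0,2]^n$. Furthermore,
\[
\|\bar w_N-v^*\|\le\varrho^N+2\sqrt H\Delta\le\varepsilon':=\frac\varepsilon{3H}.
\]

The ideal sequence is independent of the batches. By \eqref{fail}, with probability at least $1-\delta/2$, Step 2(a) is accurate to $\tau$ on all the inputs $\bar w_0,\dots,\bar w_{N-1}$. Since $\zeta_t$ is independent of $\bar w_t$, the probability that an entry of some $R(\bar w_t)$ lies within $\tau$ of its grid is at most $2nN\tau/\Delta=\delta/2$. Outside these two exceptional events, induction gives $w_t=\bar w_t$ for all $t$. The output is then $v=\bar w_N+2H\varepsilon'\e$, and
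\[
\Gamma(v)\le v^*+q(2H+1)\varepsilon'\e\le v^*+(2H-1)\varepsilon'\e\le v\le v^*+\varepsilon\e .
\]

Finally, put $L=\log(nmH/\varepsilon\delta)$. Then $Q,S,\lambda=O(L)$ and $k=O(\sqrt HL^3)$. By Lemma \ref{batch}, Step 1 uses $O(\sqrt HL^7)$ products. Step 2 uses $NQ=O(\sqrt HL^2)$ products.
\end{proof}

For tensors of higher order we must bound both the horizon of the linearized equations and their number.

\begin{lemma}\label{newton}
Let $0<y\le HB\e$ and $G(y)\le y$. Define $W$ and $P_a$ as in Algorithm \ref{a4}, and put $\kappa=\|\ln(y/y^*)\|$.
\begin{description}
\item[(1)] $P_a\e\le\big(1-\frac1{H(\Lambda+2)}\big)\e$ for all $a$.
\item[(2)] The solution of $\hat y=\max_a\{T_a'(y)\hat y+b_a\}$ satisfies $\e\le\hat y\le y$ and $\ln(\hat y/y^*)\le(\kappa-\ln(1+\kappa))\e$.
\end{description}
\end{lemma}
\begin{proof}
Fix $i$ and $a$, and let $\beta$ be $0$ or $(b_a)_i$. Put $s=(T_a(y)_i+\beta)/y_i\le1$. If $s=0$, then $\beta=0$ and the row vanishes, so (1) is trivial for it. Otherwise put $\pi_j=T_a'(y)_{ij}y_j/(sy_i)$. By \eqref{euler}, $\sum_j\pi_j=1-\beta/(sy_i)$. Convexity of the exponential, applied to the terms of $T_a(y)_i+\beta$, gives
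\begin{equation}\label{amgm}
T_a(y\circ e^{-u})_i+\beta\ge sy_ie^{-\pi\cdot u}\qquad(u\in\R^n).
\end{equation}
We also use the elementary inequality
\begin{equation}\label{elem}
s(t-\ln s)\le st+1-s\le t\qquad(t\ge1).
\end{equation}

(1) Take $\beta=0$ and $u=\ln y$, which lies in $[0,\Lambda]^n$ by Lemma \ref{basic}. Since $T_a(\e)_i\le q\le e^{-1/H}$, \eqref{amgm} gives $\pi\cdot u\ge u_i+\ln s+1/H$. By \eqref{elem},
\[
(T_a'(y)W\e)_i=sy_i(\Lambda+2-\pi\cdot u)\le y_i(\Lambda+2-u_i-1/H).
\]
Division by $W_{ii}$ proves (1). In particular, the linearized map is a monotone contraction in a weighted maximum norm.

(2) By \eqref{euler}, $y$ is a supersolution of the linearized map. Hence $\e\le\hat y\le y$. Take $\beta=(b_a)_i$ and $u=\ln(y/y^*)\in[0,\kappa]^n$. The left side of \eqref{amgm} is at most $y_i^*$, so $\pi\cdot u\ge u_i+\ln s$. For $z=y\circ(\e-u/(1+\kappa))$, \eqref{elem} gives
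\[
(T_a'(y)z+b_a)_i=\frac{sy_i(1+\kappa-\pi\cdot u)}{1+\kappa}\le\frac{y_i(1+\kappa-u_i)}{1+\kappa}=z_i .
\]
Thus $\hat y\le z$ by comparison. Finally, $\ln(z_i/y_i^*)=u_i+\ln(1-u_i/(1+\kappa))$ is increasing in $u_i\in[0,\kappa]$, and equals $\kappa-\ln(1+\kappa)$ at $u_i=\kappa$.
\end{proof}

\begin{theorem}\label{upper}
Assume \eqref{ass}, with $l\ge2$ and $m\ge1$, and let $\varepsilon,\delta\in(0,\frac12]$. Algorithm \ref{a4} makes
\[
O\Big(l\sqrt H\,\log^9\frac{nmHB}{\varepsilon\delta}\Big)
\]
evaluations, all at positive vectors. The implied constant is absolute. With probability at least $1-\delta$, the output satisfies $x\ge x^*$ and $\err(x)\le\varepsilon$.
\end{theorem}
\begin{proof}
The initial vector is a supersolution of $G$. Suppose that the current $y$ is one. By Lemma \ref{newton}, Proposition \ref{ordertwo} applies, with $v^*=W^{-1}\hat y\le\e$. Except with probability $\delta/J$, the vector $Wv$ is a supersolution of the linearized map and
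\[
\hat y\le Wv\le\hat y+\frac\varepsilon8\e\le\Big(1+\frac\varepsilon8\Big)\hat y .
\]
By \eqref{euler}, $Wv$ is a supersolution of $G$, and so is $\min\{y,Wv\}$. This vector is at least $y^*\ge\e$, so it is the next iterate. Its error $\kappa^+$ satisfies
\[
\kappa^+\le\min\{\kappa,\ \kappa-\ln(1+\kappa)+\varepsilon/8\}.
\]
Since $\ln(1+\kappa)\ge\frac23\min\{\kappa,1\}$, we get $\kappa^+\le\kappa-\frac12\min\{\kappa,1\}$ whenever $\kappa\ge\varepsilon$. The initial error is at most $\Lambda$, so $J$ steps suffice.

With $L=\log(nmHB/\varepsilon\delta)$, there are $O(L)$ steps, and each uses $O(\sqrt{HL}\,L^7)$ products. Remark \ref{jac} converts the products into evaluations.
\end{proof}

\begin{remark}
For fixed $l$, the work outside the evaluations consists of $nmH^{3/2}L^{O(1)}$ expected scalar operations, if elementary functions, roundings and random draws are counted as operations. It does not depend on the number of nonzero tensor entries.
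\end{remark}

\section{Worst-case examples}

In both examples $\F_a=P_a\I$, and the order $l\ge2$ is arbitrary. An evaluation is then one product, and $y^*=\max_a\{b_a+P_ay^*\}$. The symbols used for the parameters of Section 3 are free from now on.

\subsection{Deterministic methods}

The first example is a resisting oracle in the sense of \cite{NY}, arranged so that the matrix stays nonnegative.

\begin{example}\label{ex1}
Let $N\ge1$ and $w=2N(N+1)$. Take disjoint index sets $V_0,\dots,V_{N-1}$ of size $w$, and $V_N=\{o\}$. Let $\sigma_i\in[-1,1]$ have sum zero over each $V_t$ with $t<N$. Put $m=1$ and $b_1=\e$. The nonzero entries of $P_1$ are among
\[
p_{ii}=1-\frac1{H\big(1-\frac q2(1-\sigma_i)\big)}\quad(i\in V_0),\qquad
p_{ij}=\frac qw(1+\sigma_i\sigma_j)\quad(i\in V_{t+1},\ j\in V_t).
\]
Then \eqref{ass} holds. Using $1+qH=H$, induction on $t$ gives
\begin{equation}\label{sol1}
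y_i^*=H\Big(1-\frac{q^{t+1}}2(1-\alpha_t\sigma_i)\Big)\quad(i\in V_t),\qquad
\alpha_t=\prod_{s<t}\Big(\frac1w\sum_{j\in V_s}\sigma_j^2\Big).
\end{equation}
\end{example}

\begin{proposition}\label{det}
For every deterministic method with $N\ge1$ evaluations, there is an instance of Example \ref{ex1} on which its output satisfies $\err(x)\ge q^{N+1}/4$.
\end{proposition}
\begin{proof}
When the $s$-th product $P_1v_s$ is requested, fix $\sigma$ on $V_{s-1}$ as follows. Consider the polytope of vectors in $[-1,1]^w$ orthogonal to the restrictions of $\e,v_1,\dots,v_s$, and take one of its vertices. All but at most $N+1$ entries of a vertex are $\pm1$.

The rows in $V_0,\dots,V_{s-1}$ are now determined, and we answer truthfully for them. For a row in $V_t$ with $t\ge s$, answer $\frac qw\sum_{j\in V_{t-1}}(v_s)_j$. This agrees with all later choices, because $\sigma$ on $V_{t-1}$ is, or will be, orthogonal to $v_s$.

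At the end, both $\sigma_o=1$ and $\sigma_o=-1$ are consistent with the answers, and $\alpha_N\ge(1-\frac1{2N})^N\ge\frac12$. By \eqref{sol1}, the two values of $y_o^*$ are at most $H$ and differ by at least $Hq^{N+1}/2$. Their logarithms differ by at least $q^{N+1}/2$.
\end{proof}

\subsection{Randomized methods}

The second example hides a path. Each step of the path is decided by the bias of some coins. A product can reveal the biases of a chosen small set of coins, but about $\sqrt H$ products are needed to reveal most of them. The path also has about $\sqrt H$ steps.

Throughout this subsection $H$ exceeds a sufficiently large absolute constant, and asymptotic notation refers to $H\to\infty$. Put
\begin{gather*}
L=\lceil\log_2H\rceil,\quad k=\lfloor\sqrt H/L^{14}\rfloor,\quad r=30L,\quad K=(k+1)r,\\
\Lambda=L^8,\quad \rho=\frac1{2\Lambda^2k},\quad D=2^{4L},\quad \gamma=1-\frac2H .
\end{gather*}
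Then $2\Lambda^2K\le H$ and $(k+1)(K+1)\le H$.

\begin{example}\label{ex2}
We take $m=2$ and call the indices nodes. A control \emph{leads to} a node if the corresponding row has a single nonzero entry, equal to $\gamma$, in that column. For $z\in\{\pm1\}^r$ and $s=\pm1$, write $z*s=(z_2,\dots,z_r,s)$.

\emph{Junctions.} There is a junction $(t,z)$ for each $0\le t\le K$ and $z\in\{\pm1\}^r$. Fix a string $Z_0$. The \emph{target} $(0,Z_0)$ has a loop of weight $q$ under both controls. The other junctions $(0,z)$, and one further node $\dagger$, have zero rows. The entries of $b_1=b_2$ are $8$ at the target and $1$ elsewhere.

\emph{Tests.} For $t<K$, $z\in\{\pm1\}^r$ and $s=\pm1$, the test $(t,z,s)$ consists of \emph{coins} $\alpha=(t,z,s;i,c)$ with $0\le c\le i<\Lambda$. Such a coin stands for $c$ heads in $i$ tosses. Its successors $\alpha^+$ and $\alpha^-$ are $(t,z,s;i+1,c+1)$ and $(t,z,s;i+1,c)$. Here $(t,z,s;\Lambda,c)$ means the junction $(t,z)$ if $c>\Lambda/2$, in which case the test is \emph{passed}, and it means $\dagger$ otherwise. We also put $\alpha^0=\alpha$. The two controls at a junction $(t+1,z')$ lead to the initial coins $(t,z,s;0,0)$ of the two tests with $z*s=z'$.

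\emph{Shared nodes.} There are at most $2\Lambda^2K2^r\le2^{31L}\le D^8$ coins. The shared nodes are the points of $\mathbb F_D^2$, where $\mathbb F_D$ is the field with $D$ elements. As in \cite{NW}, assign to the coins distinct polynomials of degree at most $7$, and let $S_\alpha$ be the graph of the polynomial of $\alpha$. Then $|S_\alpha|=D$, and $|S_\alpha\cap S_\beta|\le7$ for $\alpha\ne\beta$.

Each coin has labels $\chi_\alpha\in\{0,\pm1\}^{S_\alpha}$, to be fixed in Lemma \ref{labels}. Let $\alpha[j]$ be $\alpha^0,\alpha^+$ or $\alpha^-$ according as $\chi_{\alpha j}$ is $0,1$ or $-1$. The shared node $j$ is the root of a binary tree of depth at most $31L$, whose leaves are the nodes $\alpha[j]$ with $S_\alpha\ni j$. The two controls at an inner node lead to its children, which may coincide. A shared node that lies in no $S_\alpha$ has zero rows.

\emph{Hidden data.} Let $\xi_{t,z}$ be uniform signs and $g_{\alpha j}$ standard normal variables, all independent. Under both controls, the row of a coin $\alpha$ of the test $(t,z,s)$ is supported on $S_\alpha$, with
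\begin{equation}\label{row}
p_{\alpha j}=\frac\gamma D\big(1+L^{-3}s\,\xi_{t,z}\chi_{\alpha j}+L^{-1}g_{\alpha j}\big).
\end{equation}
The \emph{hidden path} is defined by $Z_{t+1}=Z_t*\xi_{t,Z_t}$. The number of nodes is $O(2^{35L})$, and hence at most $H^{36}$.
\end{example}

Let $V$ be a space of real vectors indexed by the shared nodes. Let $\Pi_\alpha(V)$ be the orthogonal projector of $\R^{S_\alpha}$ onto the restriction of $V$ to $S_\alpha$. For $t<K$ put
\[
I_{t,z}(V)=\sum_\alpha\|\Pi_\alpha(V)\chi_\alpha\|_2^2 ,
\]
where the sum runs over the at most $2\Lambda^2$ coins of the tests $(t,z,\pm1)$.

\begin{lemma}\label{labels}
The labels can be chosen with the following properties.
\begin{description}
\item[(1)] In each $\chi_\alpha$, the numbers of entries $1$ and $-1$ both lie within $L\sqrt D$ of $\rho D/2$.
\item[(2)] For every $V$ of dimension at most $k$, at most $H^{13}$ pairs $(t,z)$ satisfy $I_{t,z}(V)>L^2$.
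\end{description}
\end{lemma}
\begin{proof}
Choose all labels independently, equal to $1$ and to $-1$ with probability $\rho/2$ each. Hoeffding's inequality and a union bound give (1) with probability $1-o(1)$.

Let $\Pi$ be a fixed orthogonal projector of rank at most $k$, and let $g$ be a standard normal vector. Condition on the support $R$ of a random label vector $\chi$, and average over its signs. This gives
\[
\E e^{\|\Pi\chi\|_2^2/4}=\E e^{\langle\Pi g,\chi\rangle/\sqrt2}\le\E e^{\|(\Pi g)_R\|_2^2/4}
=\det\big(I-\tfrac12\Pi_{RR}\big)^{-1/2}\le e^{\frac12\operatorname{tr}\Pi_{RR}}.
\]
The average of the right side over $R$ is at most $\prod_j(1+\rho\Pi_{jj})\le e^{\rho k}$. Thus $\E e^{I_{t,z}(V)/4}\le e$ for fixed $V$. The events $I_{t,z}(V)>L^2-1$ are independent, and their probabilities sum to at most $K2^re^{1-(L^2-1)/4}\le e^{-2}$. Hence, for fixed $V$,
\begin{equation}\label{onev}
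\Pr\big(I_{t,z}(V)>L^2-1\text{ for more than }H^{13}\text{ pairs}\big)\le\exp(-2H^{13}).
\end{equation}

To treat all $V$ at once, call two spaces equivalent if the integers $\lceil H\|\Pi_\alpha(V)\chi\|_2^2\rceil$ agree for all coins $\alpha$ and \emph{all} $\chi\in\{0,\pm1\}^{S_\alpha}$. The classes do not depend on the chosen labels. Within a class, each $I_{t,z}$ varies by at most $2\Lambda^2/H\le1$.

We count the classes. Write $V$ as the range of a $D^2\times k$ matrix $U$, and let $U_\alpha$ consist of its rows in $S_\alpha$. As $\nu\downarrow0$, the number
\[
f_{\alpha,\chi}(U,\nu)=\chi^TU_\alpha(U_\alpha^TU_\alpha+\nu I)^{-1}U_\alpha^T\chi
\]
increases to $\|\Pi_\alpha(V)\chi\|_2^2\le D$. The ceiling function is left continuous. So, for small $\nu>0$, the class of $V$ can be read from the signs of the polynomials
\[
\det(U_\alpha^TU_\alpha+\nu I)\,\big(Hf_{\alpha,\chi}(U,\nu)-i\big),\qquad i=0,1,\dots,\lceil HD\rceil .
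\]
There are at most $4^D$ of these, of degree at most $2k$, in $D^2k+1$ variables. By Lemma \ref{warren}, the number of classes is $\exp(O(D^3k))\le\exp(H^{13})$. Applying \eqref{onev} to one space from each class proves (2) with probability $1-o(1)$.
\end{proof}

Fix such labels. We next show that the solution reveals the end of the hidden path, although the shared nodes allow a change from one coin to another.

\begin{lemma}\label{values}
With probability $1-o(1)$ over $\xi$ and $g$, Example \ref{ex2} satisfies \eqref{ass} with $B=8$, and
\[
y^*_{(K,Z_K)}\ge6H,\qquad y^*_{(K,z)}\le2H\quad(z\ne Z_K).
\]
\end{lemma}
\begin{proof}
With probability $1-o(1)$, all $|g_{\alpha j}|$ are at most $L/2$, and for each coin the sum of the $g_{\alpha j}$ over each of the three label classes has modulus at most $L\sqrt D$. Assume this. Then $0<p_{\alpha j}\le2/D$ on $S_\alpha$.

Let $m_0,m_+,m_-$ be the masses of the three label classes in the row \eqref{row}. By Lemma \ref{labels}(1),
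\[
m_\pm=\frac{\gamma\rho}2(1\pm L^{-3}s\xi_{t,z})+O(L/H^2),\qquad m_0+m_++m_-=\gamma+O(L/H^2).
\]
The row sum therefore lies in $[1-3/H,\,q]$, which gives \eqref{ass}. Call the test \emph{open} if $s=\xi_{t,z}$, and \emph{closed} otherwise. The ratio $m_+/(m_++m_-)$ is at least $\frac12+\frac14L^{-3}$ in an open test, and at most $\frac12-\frac14L^{-3}$ in a closed one. By Hoeffding's inequality, $\Lambda$ tosses with such head probabilities fail an open test, or pass a closed one, with probability at most $e^{-L^2/8}$.

\emph{The lower estimate.} Regard the rows as transition probabilities of a walk that is killed with the missing probability. Since $y^*\ge P_ay^*$ and $y^*=8H$ at the target, $y_i^*$ is at least $8H$ times the probability of reaching the target from $i$. This holds for every strategy, including those that depend on the history.

Start at $(K,Z_K)$. At $(t+1,Z_{t+1})$, enter the open test $(t,Z_t,\xi_{t,Z_t})$. At a shared node $j$ reached from $\alpha$, descend to $\alpha[j]$. First normalize the rows so that there is no killing. Then the walk passes all $K$ tests with probability at least $1-Ke^{-L^2/8}$. Each toss takes $O(L/\rho)$ steps in expectation, so the expected length of the walk is
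\[
O(K\Lambda L/\rho)=O(k^2L^{26})=O(H/L^2).
\]
Killing occurs with probability at most $3/H$ per step. The target is therefore reached with probability $1-o(1)\ge3/4$.

\emph{The upper estimate.} Call the tests $(t,Z_t,\pm1)$ and their coins \emph{active}. There are at most $H$ active coins. Define a function $\phi$ with values in $[0,1]$ as follows.
\begin{itemize}
\item On the junctions $(t,Z_t)$ and on the coins of open active tests, $\phi=1$.
\item On a coin of a closed active test, $\phi$ is the probability of passing the test from that coin when heads have probability $\frac12-\frac14L^{-3}$.
\item On all other coins and junctions, and on $\dagger$, $\phi=0$.
\item On a shared node or an inner node of its tree, $\phi$ is the maximum over the leaves below that node, and $0$ if there are none.
\end{itemize}
We claim that
\begin{equation}\label{phi}
P_a\phi\le\phi+\frac1{8H}\e\qquad(a=1,2).
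\end{equation}
This is clear at zero rows, in the trees, and wherever $\phi=1$. A junction off the hidden path leads to the initial coin of an inactive test or of a closed active test, where $\phi\le e^{-L^2/8}$.

Now consider a coin $\alpha$. An inactive coin $\beta$ has $\phi(\beta[j])=0$ for all $j\in S_\beta$. Hence $\phi(j)=\phi(\alpha[j])$ for all $j\in S_\alpha$, apart from at most $7H$ nodes shared with other active coins. It follows that
\[
\sum_jp_{\alpha j}\phi(j)\le m_0\phi(\alpha)+m_+\phi(\alpha^+)+m_-\phi(\alpha^-)+\frac{14H}D\le\phi(\alpha)+\frac{14H}D .
\]
For a closed active test, the last step uses $\phi(\alpha^+)\ge\phi(\alpha^-)$ and the bound on $m_+/(m_++m_-)$. In the other cases it is immediate. This proves \eqref{phi}.

By \eqref{phi}, the vector $8H\phi+2H\e$ satisfies the supersolution inequality away from the target. At the target it does so because $8+10Hq\le10H$. Lemma \ref{basic} now gives $y^*\le2H$ wherever $\phi=0$.
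\end{proof}

\begin{lemma}\label{hide}
A deterministic procedure that knows everything except $\xi$ and $g$, and makes $k$ products, finds $Z_K$ with probability $o(1)$. The bound is uniform over all such procedures.
\end{lemma}
\begin{proof}
Let $V_i$ be the span of the first $i$ query vectors, restricted to the shared nodes. It is determined by the first $i-1$ answers. Only the rows of the coins carry information.

For a coin $\alpha$ of the test $(t,z,s)$, apply the Gram--Schmidt process to the queries restricted to $S_\alpha$. This gives vectors $u_{\alpha,1},u_{\alpha,2},\dots$, each of which is zero or a unit vector. Given the earlier answers, the $i$-th answer is equivalent to the numbers
\[
X_{\alpha,i}=\xi_{t,z}\,\mu_{\alpha,i}+\langle u_{\alpha,i},g_\alpha\rangle,\qquad
\mu_{\alpha,i}=L^{-2}s\langle u_{\alpha,i},\chi_\alpha\rangle ,
\]
for the coins with $u_{\alpha,i}\ne0$. Given $\xi$ and the earlier answers, the terms $\langle u_{\alpha,i},g_\alpha\rangle$ are independent standard normal variables. The likelihood of the answers is therefore a product over the pairs $(t,z)$. Thus, after $i$ answers, the signs $\xi_{t,z}$ are still independent, and the posterior log odds of $\xi_{t,z}$ are
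\[
2\sum_{j\le i}\sum_\alpha\mu_{\alpha,j}X_{\alpha,j}=2\xi_{t,z}L^{-4}I_{t,z}(V_i)+2Y_i,\qquad
Y_i=\sum_{j\le i}\sum_\alpha\mu_{\alpha,j}\langle u_{\alpha,j},g_\alpha\rangle .
\]
Here $\alpha$ runs over the coins of the tests $(t,z,\pm1)$.

For every real $c$, the process $\exp\big(cY_i-\frac12c^2L^{-4}I_{t,z}(V_i)\big)$ is a nonnegative martingale. The maximal inequality with $c=\pm L^2/4$ gives
\[
\Pr\big(|Y_i|\ge\tfrac14\text{ and }I_{t,z}(V_i)\le L^2\text{ for some }i\le k\big)\le2e^{-L^2/32}.
\]
Call $(t,z)$ \emph{undecided at time $i$} if both values of $\xi_{t,z}$ have posterior probability at most $2/3$ after $i$ answers. Put $O_i=\{(t,z):I_{t,z}(V_i)>L^2\}$. Since $\frac12+2L^{-2}\le\ln2$, a union bound over the $K2^r$ pairs shows that, with probability $1-o(1)$,
\begin{equation}\label{und}
\text{for all }i\le k,\text{ every pair }(t,z)\notin O_i\text{ with }t<K\text{ is undecided at time }i.
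\end{equation}

Let $\widehat Z$ be the output, and put $O_{k+1}=\{(K,\widehat Z)\}$. For $1\le i\le k+1$, the set $O_i$ is determined by the first $i-1$ answers, and $|O_i|\le H^{13}$ by Lemma \ref{labels}(2). For $ir\le t\le K$, let $E_{i,t}$ be the event that $(t,Z_t)\in O_i$ and that the $r$ pairs $(t',Z_{t'})$ with $t-r\le t'<t$ are all undecided at time $i-1$.

The string $Z_t$ consists of the signs of these $r$ pairs. Condition on the first $i-1$ answers, and reveal the signs along the path in order. By posterior independence, the probability that all $r$ pairs are undecided and their signs form a prescribed string is at most $(2/3)^r$. Hence
\[
\sum_{i,t}\Pr(E_{i,t})\le H\cdot H^{13}(2/3)^{30L}=o(1).
\]

Suppose that \eqref{und} holds and that no $E_{i,t}$ occurs. We show by induction on $i$ that $(t,Z_t)\notin O_i$ for all $t\ge ir$. This is true for $i=0$, since $O_0$ is empty. If it holds for $i-1$ and $t\ge ir$, then the $r$ pairs preceding $(t,Z_t)$ are undecided at time $i-1$ by \eqref{und}. As $E_{i,t}$ does not occur, $(t,Z_t)\notin O_i$. For $i=k+1$ and $t=K$ we obtain $\widehat Z\ne Z_K$.
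\end{proof}

\begin{theorem}\label{lower}
There is an absolute constant $H_0$ such that the following holds for all $H\ge H_0$, $l\ge2$ and $m\ge2$. For every randomized method that makes at most $\sqrt H/\lceil\log_2H\rceil^{14}$ evaluations, there is an equation \eqref{bell} satisfying \eqref{ass}, with $B=8$ and $n\le H^{36}$, on which
\[
\Pr\big(\err(x)\le\tfrac12\big)\le\tfrac1{10}.
\]
\end{theorem}
\begin{proof}
By repeating a control we may assume $m=2$. Run the method on Example \ref{ex2}, extending it arbitrarily to answers on which it is undefined. Let $\widehat Z$ maximize $x_{(K,z)}$ over $z$. If the conclusion of Lemma \ref{values} holds and $\err(x)\le\frac12$, then $\widehat Z=Z_K$, because $\ln3>1$.

Lemma \ref{hide} applies for each value of the random numbers of the method. Hence its success probability, averaged over the instances for which the conclusion of Lemma \ref{values} holds, is $o(1)$. One of these instances has the required property.
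\end{proof}

\begin{remark}
For $l\ge3$, both lower bounds remain valid, in twice the dimension, if the method is also given the majorization matrices $M(\A_a)=((\A_a)_{ij\cdots j})$. To see this, give each index $j$ a twin $j'$ with the same rows and right-hand sides, and replace each monomial $x_j^{l-1}$ in $\F_ax^{l-1}$ by $x_jx_{j'}^{l-2}$. Twins have the same solution values as before, and an evaluation still yields a single product, but now $M(\A_a)=I$. This covers the Jacobi, Gauss--Seidel and SOR splittings used in \cite{LHL}.
\end{remark}

Theorems \ref{upper} and \ref{lower}, Proposition \ref{det} and the estimate for \eqref{tsm} in Section 2 combine as follows.

\begin{corollary}
Fix $l\ge2$ and $m\ge2$, and consider the equations \eqref{bell}--\eqref{ass} with $B=8$ and $n\le H^{36}$. As $H\to\infty$, the worst-case number of evaluations needed for $\err(x)\le1/10$ is $\Theta(H)$ for deterministic methods. For randomized methods with success probability $2/3$, it lies between $\Omega(\sqrt H/\log^{14}H)$ and $O(\sqrt H\log^9H)$.
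\end{corollary}

\section{Conclusion}

For Bellman equations with diagonally dominant strong $\mathcal M$-tensors, deterministic schemes cannot improve the worst-case order $H$ of the splitting iteration. Random evaluations at positive vectors, combined with relaxation and restarts, reduce it to $\sqrt H$ up to logarithmic factors, without any symmetry. With two or more controls the exponent $1/2$ is optimal. Theorem \ref{upper} also covers a single multilinear system, but we make no claim of optimality in that case.

The results count exact evaluations. The constants and the powers of the logarithms are large, and we report no numerical experiments. A version of the method that is competitive in floating point arithmetic remains to be found.

\begin{thebibliography}{99}
\bibitem{AGQS} M. Akian, S. Gaubert, Z. Qu and O. Saadi, Multiply accelerated value iteration for nonsymmetric affine fixed point problems and application to Markov decision processes, SIAM J. Matrix Anal. Appl. 43 (2022).
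\bibitem{Alon} N. Alon, Tools from higher algebra, in: Handbook of Combinatorics, Elsevier, 1995.
\bibitem{AKO} A. Andoni, R. Krauthgamer and K. Onak, Streaming algorithms via precision sampling, FOCS 2011.
\bibitem{AMK} M. G. Azar, R. Munos and H. J. Kappen, Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model, Mach. Learn. 91 (2013).
\bibitem{AB} P. Azimzadeh and E. Bayraktar, High order Bellman equations and weakly chained diagonally dominant tensors, SIAM J. Matrix Anal. Appl. 40 (2019).
\bibitem{DEM} M. Derezi\'nski, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.
\bibitem{DW} W. Ding and Y. Wei, Solving multi-linear systems with $\mathcal M$-tensors, J. Sci. Comput. 68 (2016).
\bibitem{GLZ} C. Garner, G. Lerman and T. Zhang, Improved convergence factor of windowed Anderson acceleration for symmetric fixed-point iterations, arXiv:2311.02490.
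\bibitem{GG} V. Goyal and J. Grand-Cl\'ement, A first-order approach to accelerated value iteration, Oper. Res. 71 (2023).
\bibitem{JSS} A. Jambulapati, K. Shiragur and A. Sidford, Efficient structured matrix recovery and nearly-linear time algorithms for solving inverse symmetric $M$-matrices, arXiv:1812.06295.
\bibitem{JW} R. Jayaram and D. P. Woodruff, Perfect $L_p$ sampling in a data stream, SIAM J. Comput. 50 (2021).
\bibitem{JKSW1} Y. Jin, I. Karmarkar, A. Sidford and J. Wang, Truncated variance reduced value iteration, NeurIPS 2024.
\bibitem{JKSW2} Y. Jin, I. Karmarkar, A. Sidford and J. Wang, Reusing samples in variance reduction, preprint, 2025.
\bibitem{LP} G. Last and M. Penrose, Lectures on the Poisson Process, Cambridge University Press, 2017.
\bibitem{LR} J. Lee and E. K. Ryu, Accelerating value iteration with anchoring, NeurIPS 2023.
\bibitem{LXG} D.-H. Li, J.-F. Xu and H.-B. Guan, Newton's method for M-tensor equations, arXiv:2101.11140.
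\bibitem{LHL} D. Liu, T. Hu and X. Liu, Restarted nonnegativity preserving tensor splitting methods via relaxed Anderson acceleration for solving multilinear systems, arXiv:2211.10857.
\bibitem{LLV} D. Liu, W. Li and S.-W. Vong, The tensor splitting with application to solve multi-linear systems, J. Comput. Appl. Math. 330 (2018).
\bibitem{NY} A. S. Nemirovski and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
\bibitem{NW} N. Nisan and A. Wigderson, Hardness vs randomness, J. Comput. System Sci. 49 (1994).
\bibitem{Niu} J. Niu, L. Du, T. Sogabe and S.-L. Zhang, A tensor Alternating Anderson--Richardson method for solving multilinear systems with $\mathcal M$-tensors, arXiv:2401.07602.
\bibitem{QLD} T. Quartz, J. Liu and H. De Sterck, On the global convergence of Anderson acceleration, arXiv:2612.02735.
\bibitem{RHMGZ} V. Rozho\v n, B. Haeupler, A. Martinsson, C. Grunau and G. Zuzic, Parallel breadth-first search and exact shortest paths and stronger notions for approximate distances, STOC 2023.
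\bibitem{SZ} M. Saks and S. Zhou, $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$, J. Comput. System Sci. 58 (1999).
\bibitem{SWWY} A. Sidford, M. Wang, X. Wu and Y. Ye, Variance reduced value iteration and faster algorithms for solving Markov decision processes, SODA 2018.
\bibitem{Warren} H. E. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc. 133 (1968).
\end{thebibliography}

\end{document}
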